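\documentclass[10pt]{article}
\usepackage[margin=.85in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{objective}{Objective}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\aP}{\bar a_P}
\newcommand{\aE}{\bar a_E}
\newcommand{\aD}{\bar a_D}

\title{Time-randomized Cooperative Pursuit-Evasion: A Sharp Acceleration Threshold for Slower Hidden Defenders of an Agile Evader}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how much lateral acceleration defenders need to protect an evader from a pursuer that cannot see them. The vehicles move in the plane at constant speeds, without lag and with exact measurements. Capture means coincidence of positions, and the evader can launch a defender in any direction. We assume that the defenders are faster than the evader and slower than the pursuer, and that the evader has a smaller lateral acceleration but a larger turn rate than the pursuer. The initial range and the pursuer's finite endurance are assumed large enough. The threshold is then one half of the difference between the acceleration bounds of the pursuer and the evader. Above it, $N$ defenders with independent random impact times fail with probability exponentially small in $N$, whatever guidance law the pursuer uses. Below it, a heavy-tailed random maneuver defeats any finite number of defenders with probability arbitrarily close to one. A pursuer that does see the defenders defeats them whenever their acceleration bound is below its own. For hidden defenders at least as fast as the pursuer, any bound above half of the pursuer's suffices, with no turn-rate assumption. All proofs use the nonlinear kinematics. The success probability guaranteed for a single defender is positive but small.
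\end{abstract}

\section{Introduction}\label{sec:intro}
A valuable vehicle under attack (the \emph{evader}) can protect itself by releasing a smaller vehicle (the \emph{defender}) to intercept the attacker (the \emph{pursuer}). A defender that the evader has to carry may well be slower and less maneuverable than the pursuer. A basic design question is how weak the defender can be, and how much of its weakness the evader can make up for by cooperating.

The kinematics of this engagement were studied in \cite{boyell}. Cooperative laws that reduce the defender's maneuver requirement were derived from line-of-sight guidance in \cite{ratnoo}, and from optimal control against a known pursuer law in \cite{shima}. A linearized game with bounded controls was analyzed in \cite{rubinsky}. A nonlinear game with an inferior defender and full information was recently solved numerically in \cite{israeli}.

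Our starting point is the work of Sinha, Kumar and Mukherjee \cite{sinha}, who made the impact time the design variable. Their evader acts as bait, in the expectation that the pursuer will stop maneuvering and become easier to hit, and a faster defender intercepts at a chosen time. Their convergence proofs do not take saturation of the commands into account. It therefore remains to determine what bait and timing can achieve with bounded acceleration against a pursuer that keeps maneuvering.

Under full information the known results are discouraging. In linearized endgames, guaranteed point capture requires an interceptor that matches its target's maneuver capability \cite{hayoun18}, and a team can guarantee point capture only if one of its members can do so alone \cite{hayoun17}. A homing pursuer, however, tracks the evader and need not see the defenders. Incomplete information leads to mixed strategies, as in the classical aiming and evasion games \cite{isaacs,washburn}. The closest earlier work is that of Lipman, Shinar and Oshman \cite{lipman}. There a blind antisurface missile maneuvers at random, the interceptor is launched at a random range and uses a biased guidance law, and the probability of interception is assessed. We borrow both the random launch and the bias. Guidance that maximizes the kill probability under noisy measurements is studied in \cite{mudrik}, for an interceptor with superior maneuverability. We know of no earlier result that locates the acceleration at which defense against \emph{all} blind pursuers becomes possible.

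Write $\aP,\aE,\aD$ for the acceleration bounds. We consider planar point capture with ideal dynamics and measurements, a pursuer of finite endurance that exceeds the evader in speed and acceleration, and defenders that are faster than the evader and can be launched in any direction. The contributions are as follows.
\begin{itemize}
\item If the evader has the larger turn rate, the initial range is large and $\aD>(\aP-\aE)/2$, then one hidden defender intercepts every pursuer that would otherwise hit the evader, with a probability bounded below independently of the pursuer's law. Independent defenders make the failure probability exponentially small.
\item If the defenders are at least as fast as the pursuer, as in \cite{sinha}, the same conclusion holds for $\aD>\aP/2$, with no condition on turn rates or range.
\item If the defenders are slower than the pursuer, the range and endurance are large and $\aD<(\aP-\aE)/2$, then no finite number of defenders guarantees any positive probability of success. For such defenders the first bound is therefore sharp.
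\item Under the same conditions on speed, range and endurance, a pursuer that sees the defenders wins surely whenever $\aD<\aP$.
\end{itemize}

Several ingredients come from elsewhere. The evader's last maneuver is the classical turn away from the zero-effort miss \cite{gutman}. The pursuer's homing law is a smoothed constant-bearing law, and the fact that acceleration $\aE$ suffices for capture is due to Cockayne \cite{cockayne}. That an arbitrary bounded signal can be predicted on a randomly chosen window was shown in \cite{drucker,qiao}. Point capture requires control of the prediction error at all scales at once, which we obtain by iterating Riesz's rising sun argument \cite{riesz}. The pursuer's random maneuver uses the behavior of renewal processes with infinite mean \cite{feller,erickson}; heavy tails serve a related purpose in \cite{babichenko}.

Section~\ref{sec:model} gives the model and the main theorem. Sections~\ref{sec:evader}, \ref{sec:defender} and \ref{sec:pursuer} construct the strategies of the evader, the defender and the pursuer. Section~\ref{sec:conclusion} discusses limitations and open cases.

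\section{Vehicle Model and Problem Statement}\label{sec:model}
Each vehicle has a position $X_i\in\mathbb R^2$, a heading $\gamma_i$ and a constant speed $v_i$, and obeys
\begin{equation}\label{eq:model}
\dot X_i=v_i(\cos\gamma_i,\sin\gamma_i),\qquad \dot\gamma_i=\frac{a_i}{v_i},\qquad |a_i|\le\bar a_i,\qquad i\in\{P,E,D\},
\end{equation}
with measurable controls. These are the kinematics of \cite{sinha}. Throughout,
\[
0<v_E<\min\{v_P,v_D\},\qquad 0<\aE<\aP .
\]
We put $r=|X_P-X_E|$, assume $r(0)>0$, and write
\[
\nu=v_P+v_E,\qquad \omega=\frac{\aE}{v_E}-\frac{\aP}{v_P}.
\]

The evader carries $N$ defenders. Each is launched from the evader's position, at a time and with a heading chosen by the team. Let $t_c$ be the first time at which $r=0$. An \emph{interception} is a time $T<t_c$ at which a launched defender has the same position as the pursuer. The pursuer has a finite endurance $H$. It wins if $t_c\le H$ and there is no interception; otherwise the evader is \emph{saved}. In the analysis, all motions are continued after an interception as if nothing had happened.

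Both sides know the parameters and may randomize, independently and privately. The team observes the positions and headings of all vehicles. A \emph{blind} pursuer observes only its own and the evader's. Strategies must generate a well-defined causal motion: the history up to any time is a measurable function of the random draws used up to that time.

\begin{objective}
Design team strategies that save the evader from every blind pursuer with probability tending to one as $N\to\infty$, with $\aD$ as small as possible.
\end{objective}
\begin{objective}
Show that no team strategy works for a smaller $\aD$.
\end{objective}

Define
\begin{equation}\label{eq:R0}
t_*=\frac{4\pi v_P}{\aE},\qquad R_0=2\nu t_*,\qquad H_0=t_*+\frac{4r(0)}{v_P-v_E}.
\end{equation}

\begin{theorem}\label{thm:main}
Suppose that $v_D<v_P$, $\omega>0$, $r(0)>\max\{R_0,\pi\nu/\omega\}$ and $H\ge H_0$.
\begin{enumerate}
\item[(a)] If $\aD>(\aP-\aE)/2$, there is $p_*>0$ such that, for every $N$, some team strategy saves the evader with probability at least $1-(1-p_*)^N$ against every blind pursuer.
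\item[(b)] If $\aD<(\aP-\aE)/2$, then for every $N$ and $p>0$ there is a blind pursuer against which every team strategy saves the evader with probability at most $p$.
\item[(c)] If $\aD<\aP$, then for every $N$ a pursuer that observes the defenders can win surely.
\end{enumerate}
\end{theorem}
The three parts follow from Theorems~\ref{thm:defender}, \ref{thm:blind} and \ref{thm:sighted}. For example, take a $9$\,g evader at $250$\,m/s and a $30$\,g pursuer at $1000$\,m/s. Visible defenders of intermediate speed need at least $30$\,g, whereas the threshold for hidden ones is $10.5$\,g.

We record one elementary fact. If $v_i<v_P$, the derivative of $R=X_P-X_i$ has norm at least $v_P-v_i$ and changes at a bounded rate. Hence there is $\theta>0$, depending only on the speeds and acceleration bounds, such that
\begin{equation}\label{eq:pass}
|R(t)-R(t')|\ge\tfrac12(v_P-v_i)\,|t-t'|\qquad\text{whenever }|t-t'|\le\theta .
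\end{equation}

\section{Strategy of the Evader}\label{sec:evader}
The bait in \cite{sinha} invites the pursuer to fly straight. Our evader instead forces it to turn hard, which leaves it little acceleration to spare on one side.

Fix a small sampling period $h$. In this section and the next, implied constants are independent of $h$ and of the pursuer's control. Call a sampling instant $jh$ \emph{close} if $r(jh)\le2\nu h$. A \emph{break} is a maximal run of sampling periods that begin at close instants. In each period outside the breaks, the evader turns at full rate toward the pursuer's last sampled heading.

At the first instant $t_b$ of a break, choose the $x$-axis along $\dot X_P(t_b)-\dot X_E(t_b)$, and orient the perpendicular $y$-axis so that $y_E(t_b)\ge y_P(t_b)$. Angles and lateral accelerations are counted positive from $x$ toward $y$. For the whole break the evader applies
\begin{equation}\label{eq:evader}
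a_E=\aE\,\sign\cos\gamma_E(t_b),\qquad \sign0=1.
\end{equation}
At $t_b$ the two velocities have the same $y$-component $\chi$, and $|\chi|\le v_E$. Put
\begin{equation}\label{eq:cos}
c_i=\sqrt{1-\chi^2/v_i^2},\qquad \delta=c_P\aP-c_E\aE>0,\qquad \mu=c_D\aD,\qquad w(t)=c_P\bigl(\aP-a_P(t)\bigr).
\end{equation}
Then $\cos\gamma_P(t_b)=c_P$ and $|\cos\gamma_E(t_b)|=c_E$. The function $w$ is the pursuer's unused acceleration in the $y$-direction. In this section and the next we choose units with $\aP=1/2$, so that $0\le w\le1$ and $\delta\le1/2$.

\begin{lemma}\label{lem:bait}
Fix $\eta\in(0,1/2]$ and let $h$ be sufficiently small. If $t_c<\infty$, then capture occurs in a break with $h\le t_c-t_b=O(h)$, and for this break the following hold.
\begin{enumerate}
\item[(i)] There is an interval $I=[t_b,t']$ with $|I|\ge\eta h/4$ and $t_c-t'\ge\eta h/4$ on which the mean of $w$ is at most $\delta+\eta$.
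\item[(ii)] If $\omega>0$ and $r(0)>\pi\nu/\omega$, then $\chi=O(h)$.
\end{enumerate}
\end{lemma}
\begin{proof}
During a break $r\le3\nu h$. By \eqref{eq:pass}, the breaks occupy a time $O(h)$ in any interval of length $\theta$. All sampling instants in $[t_c-2h,t_c]$ are close. Hence $S=t_c-t_b$ satisfies $h\le S=O(h)$.

(i) The function $y=y_E-y_P$ satisfies $y(t_b)\ge0$, $\dot y(t_b)=0$, $y(t_c)=0$ and $\ddot y=w-\delta+O(h)$. With $W(s)=\int_{t_b}^{t_b+s}w$, Taylor's formula gives
\[
\frac2{S^2}\int_0^SW(s)\,ds\le\delta+O(h).
\]
If $W(s)>(\delta+\eta)s$ held for all $s\in[\eta S/4,(1-\eta/4)S]$, the left side would be at least $(\delta+\eta)(1-\eta/2)\ge\delta+\eta/2$. This is impossible for small $h$.

(ii) Let $\psi\in[0,\pi]$ be the angle between the two headings. It changes at a rate of at most $\omega_+=\aE/v_E+\aP/v_P$. A period outside the breaks that starts with $\psi\ge\omega_+h$ reduces $\psi$ by at least $\omega h$. So if $\psi\ge\omega_+h$ at all sampling instants from $jh$ to $t_b$, then
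\[
\psi(t_b)\le\psi(jh)-\bigl(\omega-O(h)\bigr)(t_b-jh)+O(h).
\]
Since $t_b\ge r(0)/\nu-2h$, the right side is negative for $j=0$. Thus there is a last sampling instant, not later than $t_b$, with $\psi<\omega_+h$. Either it is $t_b$, or the inequality applies from the next instant, where $\psi\le2\omega_+h$. In both cases $\psi(t_b)=O(h)$. Finally, $|\chi|\le v_Pv_E\sin\psi(t_b)/(v_P-v_E)$.
\end{proof}

\begin{remark}\label{rem:indep}
The evader's law is deterministic and ignores the defenders. Once a blind pursuer's random draws are fixed, its control is therefore a fixed function of time, independent of the defenders' draws.
\end{remark}

\section{Strategy of the Defender}\label{sec:defender}
The defender has to predict $w$. We show that, for a fixed fraction of all impact times, the prediction error never much exceeds $\delta$ and is small at all but boundedly many scales. An acceleration slightly above $\delta/2$ can absorb such an error if the defender has guessed its sign and is leaning the right way beforehand. Boundedly many guesses are all correct with positive probability.

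\subsection{Favorable Impact Times}
Let $w:I\to[0,1]$ be measurable on an interval $I=[p,p']$, and fix $\eta\in(0,1)$. For $T\in I$ and $0<\tau\le T-p$, define
\[
m_T(\tau)=\frac1\tau\int_{T-\tau}^Tw,\qquad m_T^*(\tau)=\sup_{0<s\le\tau}m_T(s),\qquad
\mathcal D_p(T)=\int_0^{T-p}\bigl(m^*_T(\tau)-m_T(\tau)-2\eta\bigr)_+\frac{d\tau}\tau .
\]

\begin{lemma}\label{lem:sun}
There are $c_*,C_*>0$, depending only on $\eta$, with the following property. If the mean of $w$ on $I$ is at most $b\le1$, then the times $T\in I$ with
\begin{equation}\label{eq:fav}
m_T^*(T-p)\le b+\eta,\qquad \mathcal D_p(T)\le C_*
\end{equation}
form a set of measure at least $c_*|I|$. We call these times \emph{favorable}.
\end{lemma}
\begin{proof}
We prove by induction on $n\ge1$ that, if also $b\le n\eta$, there is a set $G\subset I$ with
\begin{equation}\label{eq:ind}
|G|\ge(\eta/2)^n|I|,\qquad m_T^*(T-p)\le b+\eta\ \text{ on }G,\qquad \int_G\mathcal D_p\le3n|I|.
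\end{equation}
The lemma then follows from Markov's inequality, with $n=\lceil1/\eta\rceil$.

Put $f(t)=\int_p^t(w-b-\eta)$, $\tilde f(t)=\min_{[p,t]}f$, $\rho=f-\tilde f$ and $S=\{\rho=0\}$. A time $T>p$ lies in the closed set $S$ exactly when $m^*_T(T-p)\le b+\eta$. The function $\tilde f$ is locally constant off $S$, has slope at least $-(b+\eta)\ge-2$, and satisfies $\tilde f(p')\le-\eta|I|$. Hence $|S|\ge\eta|I|/2$. If $t\notin S$ and the next point of $S$ is at distance $d$, then $\rho(t)\le2d$ and $\int_{S\cap(t,p']}(T-t)^{-2}dT\le1/d$. By Fubini's theorem,
\begin{equation}\label{eq:pack}
\int_S\int_0^{T-p}\frac{\rho(T-\tau)}{\tau^2}\,d\tau\,dT\le2|I|.
\end{equation}

Next put $g(t)=\tilde f(t)+2\eta t$ and $U=\{t:g(t)<\max_{[p,t]}g\}$. If $b\le\eta$, then $g$ is nondecreasing and $U$ is empty, so what follows also proves the case $n=1$. Let $\alpha$ be the left endpoint of a component of $U$. Then $g(\alpha)=\max_{[p,\alpha]}g$, and $g<g(\alpha)$ on the component. Since $g$ increases off $S$, we have $\alpha\in S$. Let $\beta$ be the last point of $S$ in the closure of the component, and put $I'=[\alpha,\beta]$, discarding it if $\beta=\alpha$. From $g(\beta)\le g(\alpha)$ and $\alpha,\beta\in S$, the mean of $w$ on $I'$ is at most $b-\eta$. The induction hypothesis gives a set $G(I')$. Define
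\[
G=(S\setminus U)\cup\bigcup_{I'}G(I').
\]
The intervals $I'$ cover $S\cap U$, and their interiors are disjoint subsets of $U$. So $|G|\ge(\eta/2)^{n-1}|S|$. For $T\in G(I')$ we have $f(T)=\min_{[\alpha,T]}f$, and $\alpha\in S$, so $T\in S$. This proves the first two claims in \eqref{eq:ind}.

For $T\in S\setminus U$ put $\alpha=T$. For any $T\in G$ and $t=T-\tau<\alpha$, the inequality $g(t)\le g(\alpha)$ gives
\[
\tau\,m_T(\tau)\ge\int_t^\alpha w\ge(b-\eta)(\alpha-t)-\rho(t).
\]
As $m_T^*\le b+\eta$, it follows that
\[
\bigl(m_T^*(\tau)-m_T(\tau)-2\eta\bigr)_+\le\frac{T-\alpha}\tau+\frac{\rho(T-\tau)}\tau\qquad(\tau>T-\alpha).
\]
The first term contributes at most $|I|$ to $\int_G\mathcal D_p$, and the second at most $2|I|$ by \eqref{eq:pack}. The scales $\tau\le T-\alpha$ contribute $\sum_{I'}\int_{G(I')}\mathcal D_\alpha\le3(n-1)|I|$.
\end{proof}

At time-to-go $\tau$, the quantity that the defender needs and its estimate from past data are
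\begin{equation}\label{eq:F}
F_T(\tau)=\frac2{\tau^2}\int_0^\tau s\,w(T-s)\,ds,\qquad
\hat F(t,\tau)=\max_{1/\eta\le\kappa\le K}\frac1{\kappa\tau}\int_{t-\kappa\tau}^tw .
\end{equation}
Here $K$ is fixed so that $\eta\log\frac{K+1}{1/\eta+1}>C_*$. For the function $w$ in \eqref{eq:cos}, the estimate can be computed from the pursuer's past headings.

\begin{lemma}\label{lem:predict}
Let $Q>1$. There is an integer $J$, depending only on $\eta$ and $Q$, with the following property. Let $T$ be favorable, $0<\tau_0\le(T-p)/(K+1)$ and $\tau_k=Q^{-k/2}\tau_0$. Then the errors
\begin{equation}\label{eq:e}
e_k=F_T(\tau_k)-\hat F(T-\tau_k,\tau_k)
\end{equation}
satisfy $|e_k|\le b+5\eta$ for all $k\ge0$, and $|e_k|\le10\eta$ for all but at most $J$ indices.
\end{lemma}
\begin{proof}
We drop the subscript $T$. For $t=T-\tau$, the mean in the definition of $\hat F$ differs from $m((\kappa+1)\tau)$ by at most $1/(\kappa+1)\le\eta$. By \eqref{eq:fav} and the choice of $K$, we have $m\ge m^*-3\eta$ at $(\kappa+1)\tau$ for some admissible $\kappa$. Therefore
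\begin{equation}\label{eq:Fhat}
m^*(\tau)-4\eta\le\hat F(T-\tau,\tau)\le m^*((K+1)\tau)+\eta .
\end{equation}
Integration by parts gives
\begin{equation}\label{eq:parts}
F(\tau)=2m(\tau)-\frac2{\tau^2}\int_0^\tau s\,m(s)\,ds .
\end{equation}
Thus $0\le F(\tau)\le2m^*(\tau)$, and \eqref{eq:Fhat} yields $-b-2\eta\le e_k\le b+5\eta$.

Call $k$ regular if, on $[\eta\tau_k,(K+1)\tau_k]$, the function $m^*$ varies by at most $\eta$ and $m\ge m^*-4\eta$. These windows have bounded overlap. Since $m^*$ is monotone with values in $[0,1]$, the first condition fails for boundedly many $k$. Both $m$ and $m^*$ are $1$-Lipschitz in $\log\tau$. So if $m^*-m>4\eta$ at $\tau$, the interval $[e^{-\eta/2}\tau,\tau]$ contributes at least $\eta^2/2$ to $\mathcal D_p(T)$. Hence the second condition also fails for boundedly many $k$. For regular $k$, \eqref{eq:parts} gives $F(\tau_k)-m^*(\tau_k)\in[-8\eta,6\eta]$, and \eqref{eq:Fhat} gives $\hat F-m^*(\tau_k)\in[-4\eta,2\eta]$. So $|e_k|\le10\eta$.
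\end{proof}

\subsection{A Finite Family of Biased Laws}
We shall see that the normalized predicted miss $z_k$ and the command $u_k$ obey
\begin{equation}\label{eq:rec}
z_0-e_0=d_0,\qquad z_{k+1}-e_{k+1}=Q(z_k-e_k)+(Q-1)u_k+d_{k+1},
\end{equation}
where the $d_k$ are small. The defender observes $z_k$, but not $e_k$.

\begin{lemma}\label{lem:laws}
Let $1<Q\le2$, $0<\zeta\le1$ and $J\in\mathbb N$. There are $\varepsilon_0>0$ and a finite family $\mathcal U$ of laws, each computing $u_k$ from $z_0,\dots,z_k$, with the following property. Suppose that $|e_k|\le\Delta\le1$ for all $k$, and $|e_k|\le\zeta$ for all but at most $J$ indices. Then some law in $\mathcal U$, depending only on the sequence $(e_k)$, ensures for every $k$ that
\begin{equation}\label{eq:ubound}
|d_0|,\dots,|d_k|\le\varepsilon_0\quad\Longrightarrow\quad |z_k|\le8\quad\text{and}\quad|u_k|\le\frac{Q\Delta}2+\frac{17\zeta}{(Q-1)^2}.
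\end{equation}
\end{lemma}
\begin{proof}
Put $\varepsilon_0=\zeta/(6J+3)$, and choose an integer $L$ with $Q^{-L}\le\zeta$ and $2/L\le\zeta$. A law is specified by a threshold $\vartheta\in\{4\zeta+3j\varepsilon_0:0\le j\le2J\}$ and by words $(g^i_0,\dots,g^i_L)$, $0\le i\le2J$, with entries in $\zeta\mathbb Z\cap[-4,4]$. It applies
\begin{equation}\label{eq:law}
u_k=\frac{g_k-Qz_k}{Q-1}=-g_k+\frac Q{Q-1}(g_k-z_k),
\end{equation}
with a bias $g_k$ chosen as follows. An \emph{alarm} is raised at $k_0=0$, and at the first $2J$ indices $k_1<k_2<\cdots$ with $|z_k-g_{k-1}|>\vartheta$. From $k_i$ until the next alarm, $g_k=g^i_{\min\{k-k_i,L\}}$.

Put $\iota_k=e_k-Qe_{k-1}$. Substituting \eqref{eq:law} into \eqref{eq:rec} gives
\begin{equation}\label{eq:closed}
z_k=g_{k-1}+\iota_k+d_k\qquad(k\ge1),
\end{equation}
which proves the bound on $z_k$. At most $2J$ of the numbers $|\iota_k|$ exceed $3\zeta$. So one of the $2J+1$ thresholds is at distance more than $\varepsilon_0$ from every $|\iota_k|$. Choose this $\vartheta$, and note that $\vartheta\le5\zeta$. As long as $|d_k|\le\varepsilon_0$, the alarms after $k_0$ occur exactly where $|\iota_k|>\vartheta$, whatever the words are.

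We first choose real-valued words for the case $d\equiv0$. Put $q_k=z_k-e_k$, so that $q_0=0$ and $q_{k+1}=g_k-Qe_k$. We maintain $|q_{k_i}|\le Q\Delta/2$ at every alarm. Let $k'$ be the alarm following $k_i$, with $k'=\infty$ if there is none.

If $k'-k_i\le L$, take $g_k=q_{k_i}+Qe_k$ for $k_i\le k<k'$. Then $q_k$ stays constant up to $k'$, and $u_k=-q_{k_i}$.

If $k'-k_i>L$, put $g^*=Qe_{k'-1}/2$, or $g^*=0$ if $k'=\infty$. Let $g_k$ move linearly from $q_{k_i}$ at $k_i$ to $g^*$ at $k_i+L$, and stay there. Then $|g_k|\le Q\Delta/2$. If $k'$ is finite, $q_{k'}=-g^*$, which maintains the bound. Between the alarms $|e_{k-1}|\le(|e_k|+5\zeta)/Q$, so
\[
|g_{k_i}-z_{k_i}|=|e_{k_i}|\le Q^{-L}+\frac{5\zeta}{Q-1}\le\frac{6\zeta}{Q-1}.
\]
For $k_i<k<k'$, \eqref{eq:closed} gives $|g_k-z_k|\le2/L+5\zeta\le6\zeta$. By \eqref{eq:law}, $|u_k|\le Q\Delta/2+12\zeta/(Q-1)^2$.

In both cases $|g_k|\le3$. Now round the words to $\zeta\mathbb Z$ and restore $d$. This changes $g_k$ by at most $\zeta$ and, by \eqref{eq:closed}, $z_k$ by at most $2\zeta$. So it changes $u_k$ by at most $5\zeta/(Q-1)$.
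\end{proof}

\subsection{The Guidance Law in the Nonlinear Kinematics}
We assume one of the following conditions:
\begin{enumerate}
\item[(A)] $\omega>0$, $r(0)>\pi\nu/\omega$ and $\aD>(\aP-\aE)/2$;
\item[(B)] $\aD>\max_{|\chi|\le v_E}(c_P\aP-c_E\aE)/(2c_D)$.
\end{enumerate}
If $v_D\ge v_P$, then $c_D\ge c_P$, so (B) holds whenever $\aD>\aP/2$.

Under either condition, using Lemma~\ref{lem:bait}(ii) for (A), the number $\mu-\delta/2$ of the final break has a positive lower bound independent of small $h$. We can therefore fix $Q\in(1,2]$ close to $1$, and then $\eta\le1/12$, so that
\begin{equation}\label{eq:budget}
\frac{Q(\delta+6\eta)}2+\frac{170\eta}{(Q-1)^2}\le\mu .
\end{equation}
This fixes $c_*$, $K$ and $J$. Take $\varepsilon_0$ and $\mathcal U$ from Lemma~\ref{lem:laws} with $\zeta=10\eta$. Put $\tau_k=Q^{-k/2}\kappa_0h$, where the small constant $\kappa_0$ is fixed below. The period $h$ is chosen last.

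One difficulty remains. Steering changes the impact time, and the favorable times need not contain an interval. To control this effect, the defender brings in the binary digits of its launch time gradually. Let $l_k$ be the power of $2$ in $(\tau_k^{5/2}/2,\tau_k^{5/2}]$. A \emph{$k$-cell} is an interval $[jl_k,(j+1)l_k)$ with $j\in\mathbb Z$.

The defender draws its launch time $\xi$ uniformly from $[0,H]$. Independently, it draws a \emph{label} uniformly from a finite set. A label consists of a launch direction $n_0$ from a finite $l_0$-net of the unit circle, a time $t_0\in l_0\mathbb Z\cap[0,H]$, and a law in $\mathcal U$. The defender flies straight until $t_0$, when it is at
\[
X_0(\xi)=X_E(\xi)+v_D(t_0-\xi)n_0 .
\]
It then adopts the axes and the quantities \eqref{eq:cos} of the current break. Let $\xi_k$ be the left endpoint of the $k$-cell containing $\xi$. At time $t_k$ the defender computes
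\begin{equation}\label{eq:guid}
\begin{gathered}
R_k=X_P(t_k)-X_D(t_k)+X_0(\xi)-X_0(\xi_k),\qquad V_k=\dot X_P(t_k)-\dot X_D(t_k),\\
\hat T_k=t_k-\frac{R_k^x}{V_k^x},\qquad Z_k=R_k^y+(\hat T_k-t_k)V_k^y,\qquad
z_k=\frac{2Z_k}{\tau_k^2}+c_P\aP-\hat F(t_k,\tau_k).
\end{gathered}
\end{equation}
It obtains $u_k$ from its law and holds $a_D=u_k/c_D$ until $t_{k+1}=\hat T_k-\tau_{k+1}$. If an instruction is undefined or inadmissible, it flies straight from then on, as it does after $\lim t_k$.

Here $R_k$ is the relative position that the same commands would have produced from the launch time $\xi_k$. By induction, for a fixed label and cells lying before $t_0$, \emph{the commands $u_0,\dots,u_k$ and the times $t_1,\dots,t_{k+1}$ depend on $\xi$ only through its $k$-cell}.

\begin{theorem}\label{thm:defender}
Assume (A) or (B). For suitable $\kappa_0$ and $h$ there is $p_*>0$ such that, for every pursuer control that leads to $t_c\le H$ against the evader of Section~\ref{sec:evader}, the defender intercepts no later than $t_c-\eta h/4$ with probability at least $p_*$. Consequently, $N$ defenders with independent draws save the evader from every blind pursuer with probability at least $1-(1-p_*)^N$.
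\end{theorem}
\begin{proof}
The second assertion follows from the first and Remark~\ref{rem:indep}. Fix a pursuer control with $t_c\le H$. Implied constants below are also independent of $k$, of $T$ and of the cell.

\emph{Step 1: choice of a label.} Apply Lemma~\ref{lem:sun} with $b=\delta+\eta$ to the interval $I$ of Lemma~\ref{lem:bait}. If $\kappa_0$ is small, the favorable times with $T-t_b\ge(K+2)\tau_0$ have measure at least $c_*|I|/2$. Some interval $I_0\subset I$ of length $l_0$ contains a set of such times of measure at least $c_*l_0/4$. By Lemma~\ref{lem:predict}, Lemma~\ref{lem:laws} applies to the errors \eqref{eq:e} of each of them, with $\Delta=\delta+6\eta$. Hence a single law satisfies \eqref{eq:ubound} for all $T$ in a set $G\subset I_0$ of such times, of outer measure at least $c_*l_0/(4|\mathcal U|)$.

Pick $T^*\in G$. Since $v_D>v_E$, there are $\xi^*<T^*$ and a unit vector $n^*$ with
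\[
X_P(T^*)=X_E(\xi^*)+v_D(T^*-\xi^*)n^*,\qquad \frac{r(T^*)}{v_D+v_E}\le T^*-\xi^*\le\frac{r(T^*)}{v_D-v_E}.
\]
By Lemma~\ref{lem:bait} and \eqref{eq:pass}, $T^*-\xi^*$ lies between two positive multiples of $h$ that do not depend on $\kappa_0$. We fix $\kappa_0$ so small that $T^*-\xi^*\ge2\tau_0$. Also $\xi^*\ge r(0)/\nu-O(h)>0$. Fix the label consisting of the law above, a direction with $|n_0-n^*|\le l_0$, and a time with $|t_0-(T^*-\tau_0)|\le l_0$.

Within a time $O(h)$ of $t_b$ we have $\dot X_P=(c_Pv_P,\chi)+O(h)$ and $\dot X_E=(\pm c_Ev_E,\chi)+O(h)$. Integrating backward from $t_c$ shows that $v_Dn^*$ has $y$-component $\chi+O(h)$ and $x$-component at most $c_Ev_E+O(h)$. Since $c_Dv_D-c_Ev_E\ge v_D-v_E$, this forces $n^*=(-c_D,\chi/v_D)+O(h)$. Thus, on $[t_0,t_c]$, the defender's direction $n$ and the relative velocity $V=\dot X_P-\dot X_D$ satisfy
\begin{equation}\label{eq:geom}
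\begin{gathered}
n=(-c_D,\chi/v_D)+O(h),\qquad V=(c_Pv_P+c_Dv_D,0)+O(h),\\
\dot V^y=c_P\aP-w+c_Da_D+O(h).
\end{gathered}
\end{equation}
In particular $V^x$ and $\langle V,n\rangle$ are bounded away from zero.

\emph{Step 2: cells that serve a time.} Put $n_k=n(t_k)$ and
\[
W_k(T,\xi)=X_P(T)-X_D(t_k)-v_D(T-t_k)n_k,\qquad \Phi_k(T,\xi)=\langle W_k(T,\xi),n_k\rangle .
\]
Thus $W_k$ is the miss vector at time $T$ if steering stops at $t_k$. On a $k$-cell, $W_k$ and $W_{k+1}$ depend on $\xi$ only through the term $-X_0(\xi)$, and we extend them continuously to its closure. If $t_k\le t_c$, then
\begin{equation}\label{eq:trans}
\partial_\xi\Phi_k=\langle v_Dn_0-\dot X_E(\xi),n_k\rangle,\qquad
\partial_T\Phi_k=\langle\dot X_P(T)-v_Dn_k,n_k\rangle
\end{equation}
are bounded and bounded away from zero for $T\in I_0$, by $v_D>v_E$ and \eqref{eq:geom}. Taylor's formula gives
\begin{equation}\label{eq:taylor}
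W_k(T,\xi_k)=(0,Z_k)+(T-\hat T_k)V_k+\int_{t_k}^T(T-t)\ddot X_P\,dt .
\end{equation}

Say that a $k$-cell \emph{serves} $T\in G$ if
\begin{enumerate}
\item[(S1)] for launch times in the cell, the procedure reaches $t_k$, and $|t_k-(T-\tau_k)|\le\tau_k^{3/2}$;
\item[(S2)] the numbers $d_0,\dots,d_k$ defined by \eqref{eq:rec}, with the errors \eqref{eq:e} of $T$, have modulus at most $\varepsilon_0$;
\item[(S3)] $\Phi_k(T,\cdot)$ has a zero in the cell.
\end{enumerate}
Since $0\le w\le1$, (S1) implies
\begin{equation}\label{eq:ze}
z_k-e_k=\frac{2Z_k}{\tau_k^2}+c_P\aP-F_T(\tau_k)+O(h^{1/2}).
\end{equation}

For $T\in G$ we have $W_0(T,\xi^*)=O(l_0)$. So $\Phi_0(T,\cdot)$ has a zero within $O(l_0)$ of $\xi^*$. On the $0$-cell containing this zero, (S1) and (S3) hold and $W_0=O(l_0)$. The $x$-component of \eqref{eq:taylor} gives $\hat T_0=T+O(\tau_0^2)$. The $y$-component then gives
\[
2Z_0/\tau_0^2=F_T(\tau_0)-c_P\aP+O(h^{1/2}).
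\]
By \eqref{eq:ze}, $d_0=O(h^{1/2})$. So this cell serves $T$ if $h$ is small.

\emph{Step 3: passing to a subcell.} Suppose that a $k$-cell $\mathcal C$ serves $T$. By (S2), \eqref{eq:ubound} and \eqref{eq:budget}, we have $|u_k|\le\mu$, so the command is admissible, and $Z_k=O(\tau_k^2)$. By (S3), $\Phi_k(T,\xi_k)=O(l_k)$. Taking the inner product of \eqref{eq:taylor} with $n_k$, we obtain
\begin{equation}\label{eq:track}
\hat T_k=T+O(\tau_k^2),\qquad\text{and hence}\qquad W_k(T,\cdot)=O(\tau_k^2)\ \text{ on }\mathcal C .
\end{equation}
For small $h$ this gives $t_{k+1}>t_k$ and (S1) at level $k+1$.

On $[t_k,t_{k+1}]$, let $R$ be the relative position computed with $\xi_k$, and put $Z=R^y-R^xV^y/V^x$. By \eqref{eq:track}, $-R^x/V^x=T-t+O(\tau_k^2)$. Using \eqref{eq:geom},
\[
\dot Z=-\frac{R^x}{V^x}\Bigl(\dot V^y-\frac{V^y}{V^x}\dot V^x\Bigr)=(T-t)(c_P\aP-w+u_k)+O(h\tau_k).
\]
Replacing $\xi_k$ by $\xi_{k+1}$ changes $Z$ by $O(l_k)$. Therefore
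\[
2(Z_{k+1}-Z_k)=(\tau_k^2-\tau_{k+1}^2)(c_P\aP+u_k)-\tau_k^2F_T(\tau_k)+\tau_{k+1}^2F_T(\tau_{k+1})+O(h^{1/2}\tau_k^2).
\]
Dividing by $\tau_{k+1}^2$ and using \eqref{eq:ze} gives $d_{k+1}=O(h^{1/2})$. So (S2) holds for every $(k+1)$-cell in $\mathcal C$.

Finally,
\[
W_{k+1}-W_k=-\int_{t_k}^{t_{k+1}}(T-t)\ddot X_D\,dt .
\]
The acceleration $\ddot X_D$ is normal to $n(t)=n_{k+1}+O(\tau_k)$, so $\langle W_{k+1}-W_k,n_{k+1}\rangle=O(\tau_k^3)$. By \eqref{eq:track}, also $\langle W_k,n_{k+1}-n_k\rangle=O(\tau_k^3)$. Thus $|\Phi_{k+1}-\Phi_k|\le C\tau_k^3$ on the closure of $\mathcal C$, for a constant $C$. If $|\Phi_k(T,\cdot)|>C\tau_k^3$ at both endpoints of $\mathcal C$, then $\Phi_{k+1}(T,\cdot)$ changes sign on $\mathcal C$, and some $(k+1)$-cell in $\mathcal C$ serves $T$. The constants do not accumulate, because each step starts from the same conditions (S1)--(S3).

\emph{Step 4: the successful launch times.} Only $O(l_0/l_k)$ cells of level $k$ are involved. For each of them, by \eqref{eq:trans}, the endpoint condition excludes a set of times $T$ of measure $O(\tau_k^3)$. The total excluded measure is
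\[
O\Bigl(l_0\sum_k\tau_k^{1/2}\Bigr)=O(l_0h^{1/2}).
\]
For small $h$, the remaining set $G'\subset G$ has outer measure at least $c_*l_0/(8|\mathcal U|)$. Each $T\in G'$ is served by a nested sequence of cells, whose closures shrink to a point $\xi(T)$.

By (S3) and \eqref{eq:trans}, the times served by one $k$-cell form a set of diameter $O(l_k)$. In particular $\xi(T)$ is a dyadic rational for only countably many $T$, which we discard. For the other $T$, the point $\xi(T)$ lies in all the cells. A defender launched at $\xi(T)$ has $t_k\to T$ and $W_k\to0$, so it intercepts at $T\le t_c-\eta h/4$.

Let $\Xi$ be the set of launch times for which this label gives an interception by time $t_c-\eta h/4$, and let $\Omega\supset\Xi$ be open. For each $T\in G'$ take the first cell of its sequence that lies in $\Omega$. Any two such cells are equal or disjoint. By the diameter bound, the outer measure of $G'$ is $O(|\Omega|)$. Hence $|\Xi|\ge c\,l_0$, with $c>0$ independent of the pursuer's control. Dividing $c\,l_0$ by $H$ and by the number of labels gives $p_*$.
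\end{proof}

\section{Strategy of the Pursuer}\label{sec:pursuer}
The pursuer homes with an acceleration close to $\aE$ and spends the rest on a random telegraph signal. The signal is designed so that a given impact time is likely to fall inside a pulse whose onset the defender cannot anticipate.

\subsection{A Heavy-tailed Telegraph Signal}
Let $\ell_1,\ell_2,\dots$ be independent, with $\Pr(\ell_n>x)=1/x$ for $x\ge1$. For a cutoff $M$, define the \emph{epochs} $s_0=0$ and $s_n=s_{n-1}+\min\{\ell_n,M\}$. On each \emph{pulse} $[s_{n-1},s_n)$, let $\phi$ equal an independent fair sign. Let $\mathcal F_n$ be generated by the first $n$ lengths and signs, together with any randomness independent of all lengths and signs.

We use Blackwell's renewal theorem in the following form \cite[Ch.~XI]{feller}. For independent, identically distributed, positive, non-lattice holding times of infinite mean, and for fixed $B$, the expected number of epochs in $[x-B,x]$ tends to zero as $x\to\infty$.

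\begin{lemma}\label{lem:telegraph}
Let $0<\beta<1/2$, $C_0\ge1$ and $p>0$. For all sufficiently large $M$, every $m\in[M/2,C_0M]$ and all $\mathcal F_n$-measurable random variables $Y_n$, the event
\begin{equation}\label{eq:forecast}
\Bigl|Y_n-\int_{s_n}^m(m-s)\phi(s)\,ds\Bigr|\le\frac\beta2(m-s_n)^2+1\quad\text{for all $n$ with }s_n<m
\end{equation}
has probability at most $p$.
\end{lemma}
\begin{proof}
Consider first the signal without cutoff. By Blackwell's theorem, the expected number of pulses starting before $x$ is $o(x)$. For fixed $\kappa>0$, the probability that one of them is longer than $\kappa x$ is therefore at most $o(x)/(\kappa x)\to0$. This has two consequences.

First, for large $M$ the cutoff affects the signal on $[0,C_0M]$ with probability at most $p/3$. So we may work without it. Second,
\[
\Psi(x)=\frac2{x^2}\int_0^x(x-s)\phi(s)\,ds\longrightarrow0\quad\text{in probability.}
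\]
Indeed, given the lengths, $\Psi(x)$ is a sum of fair signs with nonnegative weights of total $1$. Its conditional variance is at most the largest weight, which tends to zero in probability.

Fix $\beta'\in(\beta,1/2)$. Choose $B$ so that $2/B^2\le\beta'-\beta$ and $\Pr(|\Psi(x)|\ge1-2\beta')\le p/3$ for all $x\ge B$. For large $M$, there is an epoch in $[m-B,m]$ with probability at most $p/3$. Let $y_n$ and $\Psi_n$ be $Y_n$ and the integral in \eqref{eq:forecast}, each multiplied by $2/(m-s_n)^2$. Let $n^*$ be the first $n$ with $s_n\le m-B$ and $|y_n|\ge1-\beta'$. This is a stopping time.

Suppose that \eqref{eq:forecast} holds and that no epoch lies in $[m-B,m]$. Then $|y_n-\Psi_n|\le\beta'$ whenever $s_n<m$. At the last such $n$ we have $|\Psi_n|=1$, so $n^*$ is finite, and then $|\Psi_{n^*}|\ge1-2\beta'$. Given $\mathcal F_{n^*}$, however, $\Psi_{n^*}$ has the law of $\Psi(x)$ with $x=m-s_{n^*}\ge B$. So this event has probability at most $p/3$.
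\end{proof}

\subsection{Homing with a Superimposed Maneuver}
Assume $r(0)\ge R_0$, and let $\lambda$ be the direction from the pursuer to the evader. We define a reference heading $\gamma_0$ with $\gamma_0(0)=\gamma_P(0)$. At first $\dot\gamma_0=\aE/v_P$, until the first time $t_1$ at which
\[
v_P\sin(\gamma_0-\lambda)=v_E\sin(\gamma_E-\lambda),\qquad \cos(\gamma_0-\lambda)>0 .
\]
On $[0,t_*]$ the range stays between $r(0)/2$ and $3r(0)/2$, and $\lambda$ stays within $\pi/6$ of its initial value. So $\gamma_0-\lambda$ gains more than $3\pi$ and crosses $[-\pi/2,\pi/2]$ modulo $2\pi$. By the intermediate value theorem, $t_1\le t_*$. From $t_1$ on, take the $x$-axis along $\lambda(t_1)$, write $(x,y)=X_E-X_P$, and continue $\gamma_0$ continuously by
\begin{equation}\label{eq:ref}
v_P\sin\gamma_0=v_E\sin\gamma_E+3\nu\,y/x,\qquad\cos\gamma_0>0 .
\end{equation}
Given $\kappa,\epsilon>0$ and a bounded signal $f$ with primitive $\Sigma(s)=\int_0^sf$, the pursuer steers by
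\begin{equation}\label{eq:pursuer}
\gamma_P=\gamma_1+\frac{\epsilon r^2}{v_P}\Sigma(s),\qquad \dot\gamma_1=\frac{\gamma_0-\gamma_1}{\kappa r},\qquad \dot s=\frac1{\epsilon r^2},
\end{equation}
with $\gamma_1(0)=\gamma_P(0)$ and $s(0)=0$. Put $b=v_P\dot\gamma_1$.

\begin{lemma}\label{lem:homing}
For every $\sigma>0$ there are $\kappa,C>0$, independent of $\epsilon$, of $f$ and of the evader's control, with the following property. As long as $\epsilon r|\Sigma(s)|\le\kappa$ and $r>0$, the law \eqref{eq:pursuer} is well defined and
\begin{equation}\label{eq:homing}
|a_P-b-f(s)|\le\frac\sigma2,\qquad |b|\le\aE+\frac\sigma2,\qquad |\dot b|\le\frac Cr,\qquad r\le2r(0),\qquad \epsilon rs\le C .
\end{equation}
If the bound on $\Sigma$ is never violated, then $t_c\le H_0$.
\end{lemma}
\begin{proof}
Differentiating \eqref{eq:pursuer} gives
\begin{equation}\label{eq:b}
a_P=b+f(s)+2\epsilon r\dot r\,\Sigma(s),\qquad \kappa r\dot b=v_P\dot\gamma_0-(1+\kappa\dot r)b,\qquad b(0)=0 .
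\end{equation}
The first identity proves the first bound if $2\nu\kappa\le\sigma/2$.

Consider an initial time interval on which $|b|\le2\aE$ and, after $t_1$, $|y|\le x\le2r(0)$. There $\gamma_P-\gamma_0=O(\kappa r)$. After $t_1$, \eqref{eq:ref} gives $\dot y=-3\nu y/x+O(\kappa x)$, so
\[
x\frac d{dt}\Bigl(\frac y{x^2}\Bigr)=-(3\nu+2\dot x)\frac y{x^2}+O(\kappa).
\]
Since $3\nu+2\dot x\ge\nu$ and $y(t_1)=0$, we get $y=O(\kappa x^2)$. Thus $y/x$ and its derivative are $O(\kappa)$. It follows that \eqref{eq:ref} remains solvable, with
\[
\cos\gamma_0=\sqrt{1-(v_E/v_P)^2\sin^2\gamma_E}+O(\kappa),\qquad v_P\dot\gamma_0\cos\gamma_0=a_E\cos\gamma_E+O(\kappa).
\]
The square root is at least $|\cos\gamma_E|$ and is bounded away from zero. So $v_P|\dot\gamma_0|\le\aE+O(\kappa)$, which also holds before $t_1$. By \eqref{eq:b}, $|b|\le\aE+O(\kappa)$ and $\dot b=O(1/(\kappa r))$. Moreover $\dot x\le-(v_P-v_E)+O(\kappa)$ after $t_1$.

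For small $\kappa$ these bounds are strictly stronger than those assumed, so by continuity they persist. Then $x$ falls from at most $3r(0)/2$ at a rate of at least $(v_P-v_E)/2$, and $x\le r\le4x/3$. This gives $r\le2r(0)$, $t_c\le H_0$ and $\epsilon s=\int_0^tr^{-2}=O(1/r)$.
\end{proof}

\subsection{Defeating Slower Defenders}
Assume $v_D<v_P$, take $\theta$ from \eqref{eq:pass} for $i=D$, and put $C_0=17v_P/(v_P-v_D)$. We need two observations.

First, we divide the possible interceptions into finitely many classes. A \emph{slot} consists of a defender and an integer $j\in[0,2H_0/\theta]$. It contains that defender's interceptions at times $T\in[j\theta/2,(j+1)\theta/2]$, and it \emph{opens} at the later of $(j-1)\theta/2$ and the launch time $\xi$. Let $N'$ be the number of slots. An interception at $T$ implies $r(\xi)\le2v_P(T-\xi)$, and so $r(T)\le4v_P(T-\xi)$. Hence
\begin{equation}\label{eq:slot}
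\min\{\theta/2,\ r(T)/(4v_P)\}\le T-(\text{opening time})\le\theta .
\end{equation}

Second, fix a time $t^\circ$, and let $y$ now denote the component of $X_P-X_D$ along a unit vector normal to the relative velocity at $t^\circ$. The two velocities have the same component $\chi$ along this vector. Therefore $\dot y(t^\circ)=0$ and
\begin{equation}\label{eq:normal}
\ddot y=\alpha_Pa_P-\alpha_Da_D+O(|t-t^\circ|),\qquad \alpha_i^2=1-\chi^2/v_i^2 .
\end{equation}
Because $v_D<v_P$, we have $|\alpha_D|\le|\alpha_P|$ and $\alpha_P^2\ge1-v_D^2/v_P^2>0$.

\begin{theorem}\label{thm:blind}
Suppose that $v_D<v_P$, $r(0)\ge R_0$, $H\ge H_0$ and $\aD<(\aP-\aE)/2$. For every $N$ and $p>0$ there is a blind pursuer that wins with probability at least $1-p$ against every team strategy.
\end{theorem}
\begin{proof}
Choose $\sigma>0$ so that $A=\aP-\aE-\sigma$ is positive and $\beta=(\aD+\sigma)/A<1/2$. Take $\kappa,C$ from Lemma~\ref{lem:homing}, and $M$ from Lemma~\ref{lem:telegraph} with $p/(2N')$ in place of $p$. The pursuer uses \eqref{eq:pursuer} with $f=A\phi$. If $\epsilon r|\Sigma|$ ever reaches $\kappa$, it gives up and flies straight. This law is blind, and it is admissible by \eqref{eq:homing}.

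By the strong law of large numbers, $B=\sup_s(|\Sigma(s)|-\kappa s/(2C))$ is almost surely finite. By \eqref{eq:homing}, $\epsilon r|\Sigma|\le\kappa/2+2\epsilon r(0)B$. So for small $\epsilon$ the pursuer gives up with probability at most $p/2$. It remains to show, for each slot, that the probability of an interception in that slot without the pursuer ever giving up is at most $p/(2N')$.

Below, $M$ is fixed and $\epsilon\to0$, and all estimates are uniform in the team's behavior. Over a time span $O(\epsilon r^2)$, the range $r$ changes by a factor $1+o(1)$ and $b$ changes by $o(1)$. In particular a pulse lasts at most $(1+o(1))L$, where $L(t)=M\epsilon r(t)^2$.

Let $t^\circ$ be the first time, from the opening of the slot on, at which a pulse starts and $|X_P-X_D|\le8v_PL$. The number of pulses completed at $t^\circ$ is a stopping time. Put $\Delta=\epsilon r(t^\circ)^2$. With $R$ and $V$ the relative position and velocity at $t^\circ$, put
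\[
\hat T=t^\circ-\langle R,V\rangle/|V|^2,\qquad m=(\hat T-t^\circ)/\Delta .
\]
These quantities are determined by the history up to $t^\circ$.

Suppose that an interception in the slot occurs at $T$. Some pulse starts in $[T-3L(T),T-L(T)]$. By \eqref{eq:slot} the slot is open then, and the distance is at most $6v_PL(T)$. So $t^\circ\le T-L(T)$. Together with \eqref{eq:pass}, this gives
\begin{equation}\label{eq:window}
(1-o(1))L(t^\circ)\le T-t^\circ\le\frac{16v_P}{v_P-v_D}L(t^\circ).
\end{equation}
Since $R+(T-t^\circ)V=O(\Delta^2)$, we have $\hat T=T+O(\Delta^2)$, and so $m\in[M/2,C_0M]$. As $y(T)=0$ and $\dot y=O(\Delta)$, we also have $y(\hat T)=O(\Delta^3)$. On $[t^\circ,t^\circ+2C_0M\Delta]$, \eqref{eq:homing} and \eqref{eq:normal} give
\[
\bigl|\ddot y/\alpha_P-b(t^\circ)-A\phi(s(t))\bigr|\le\aD+\sigma/2+o(1)\le\beta A .
\]
Define the causal quantity
\[
Y(t)=-\frac1{A\Delta^2}\left[\frac{y(t)+(\hat T-t)\dot y(t)}{\alpha_P}+\frac12b(t^\circ)(\hat T-t)^2\right].
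\]
Taylor's formula for $y(\hat T)$ shows that, on this interval,
\[
\Bigl|Y(t)-\frac1{\Delta^2}\int_t^{\hat T}(\hat T-t')\phi(s(t'))\,dt'\Bigr|\le\frac\beta2\Bigl(\frac{\hat T-t}\Delta\Bigr)^2+O(\Delta).
\]
Now count the clock $s$ and the pulses from $t^\circ$, and let $Y_n$ be the value of $Y$ at the $n$th epoch, or $0$ if that epoch is not reached. Since $\Delta\dot s=1+o(1)$, changing variables alters the last inequality by $o(1)$. So \eqref{eq:forecast} holds for small $\epsilon$.

Given the history up to $t^\circ$, the number $m$ is fixed and the later pulses form a fresh copy of the signal. By causality, $Y_n$ is a function of the first $n$ of these pulses and of the team's own draws. Lemma~\ref{lem:telegraph} now gives the required bound.
\end{proof}

The same homing law gives the comparison with full information.

\begin{theorem}\label{thm:sighted}
Suppose that $v_D<v_P$, $r(0)\ge R_0$, $H\ge H_0$ and $\aD<\aP$. For every $N$, a pursuer that observes the defenders can win surely.
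\end{theorem}
\begin{proof}
Choose $\sigma>0$ with $\aP-2\sigma>\max\{\aD,\aE\}$, and use \eqref{eq:pursuer} with $\kappa$ from Lemma~\ref{lem:homing}. Number the slots $i=1,\dots,N'$ and put $L_i=\epsilon^ir^2$. The $i$th \emph{dodge} starts at the first time $t^\circ$, from the opening of slot $i$ on, at which $|X_P-X_D|\le8v_PL_i$. It lasts $C_0L_i(t^\circ)$. Orient $y$ in \eqref{eq:normal} so that $y(t^\circ)\ge0$, and during the dodge take $f=(\aP-\sigma)\sign\alpha_P-b$. When dodges overlap, the largest index has priority. Outside the dodges take $f=0$.

Each dodge lasts $O(1)$ on the clock $s$, so $\Sigma$ is bounded independently of $\epsilon$. For small $\epsilon$, Lemma~\ref{lem:homing} therefore applies throughout. So the law is admissible and $t_c\le H_0$.

As in \eqref{eq:window}, an interception in slot $i$ at time $T$ would satisfy $L_i(t^\circ)/2\le T-t^\circ\le C_0L_i(t^\circ)$. Dodges of larger index occupy a fraction $o(1)$ of $[t^\circ,T]$. On the rest of this interval, $\ddot y\ge|\alpha_P|(\aP-2\sigma-\aD)-o(1)$, which exceeds a positive constant. Since $\ddot y$ is bounded, $y(t^\circ)\ge0$ and $\dot y(t^\circ)=0$, we get $y(T)>0$, a contradiction.
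\end{proof}

\section{Conclusions}\label{sec:conclusion}
For defenders slower than the pursuer and an evader with the larger turn rate, we showed that point interception of a blind pursuer at sufficient range and endurance has the sharp threshold $\aD=(\aP-\aE)/2$. The evader's break turn accounts for the subtraction of $\aE$, and the defender's random impact time and bias account for the factor $1/2$. Between this threshold and $\aP$, enough hidden defenders make protection nearly certain, whereas no finite number of visible defenders gives any guarantee.

The result decides feasibility and does not yet provide a practical design. The probability $p_*$ and the time margin $\eta h/4$ obtained in the proof are very small. The arguments also rely on exact measurements and instantaneous steering, and the negative results concern point capture only. We have not settled the case of equality. For defenders at least as fast as the pursuer we proved only sufficient conditions, and without the evader's turn-rate advantage our bounds need not match. These cases, and the best value of $p_*$, remain open.

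\begin{thebibliography}{99}\small
\bibitem{boyell} R.~L. Boyell, ``Defending a moving target against missile or torpedo attack,'' \emph{IEEE Trans. Aerosp. Electron. Syst.}, vol.~12, no.~4, 1976.
\bibitem{ratnoo} A.~Ratnoo and T.~Shima, ``Line-of-sight interceptor guidance for defending an aircraft,'' \emph{J. Guid. Control Dyn.}, vol.~34, no.~2, 2011.
\bibitem{shima} T.~Shima, ``Optimal cooperative pursuit and evasion strategies against a homing missile,'' \emph{J. Guid. Control Dyn.}, vol.~34, no.~2, 2011.
\bibitem{rubinsky} S.~Rubinsky and S.~Gutman, ``Three-player pursuit and evasion conflict,'' \emph{J. Guid. Control Dyn.}, vol.~37, no.~1, 2014.
\bibitem{israeli} N.~Israeli, V.~Shaferman, and O.~Golan, ``Flyby distance pursuit for guarding a target with an inferior guard,'' arXiv:2606.13012, 2026.
\bibitem{sinha} A.~Sinha, S.~R. Kumar, and D.~Mukherjee, ``Three-agent time-constrained cooperative pursuit-evasion,'' \emph{J. Intell. Robot. Syst.}, 2022, doi:10.1007/s10846-022-01570-y; arXiv:2106.01895.
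\bibitem{hayoun18} S.~Y. Hayoun and T.~Shima, ``Necessary conditions for `hit-to-kill' in missile interception engagements,'' \emph{J. Guid. Control Dyn.}, vol.~41, no.~4, 2018.
\bibitem{hayoun17} S.~Y. Hayoun and T.~Shima, ``On guaranteeing point capture in linear $n$-on-1 endgame interception engagements with bounded controls,'' \emph{Automatica}, vol.~85, 2017.
\bibitem{isaacs} R.~Isaacs, ``The problem of aiming and evasion,'' \emph{Naval Res. Logist. Quart.}, vol.~2, 1955.
\bibitem{washburn} A.~R. Washburn, ``An introduction to evasion games,'' Naval Postgraduate School report, 1971.
\bibitem{lipman} Y.~Lipman, J.~Shinar, and Y.~Oshman, ``Stochastic analysis of the interception of maneuvering antisurface missiles,'' \emph{J. Guid. Control Dyn.}, vol.~20, no.~4, 1997.
\bibitem{mudrik} L.~Mudrik and Y.~Oshman, ``Kill-probability-maximization guidance: Breaking from the miss-distance-minimization paradigm,'' arXiv:2604.17811, 2026.
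\bibitem{gutman} S.~Gutman and G.~Leitmann, ``Optimal strategies in the neighborhood of a collision course,'' \emph{AIAA J.}, vol.~14, no.~9, 1976.
\bibitem{cockayne} E.~Cockayne, ``Plane pursuit with curvature constraints,'' \emph{SIAM J. Appl. Math.}, vol.~15, no.~6, 1967.
\bibitem{drucker} A.~Drucker, ``High-confidence predictions under adversarial uncertainty,'' \emph{ACM Trans. Comput. Theory}, vol.~5, no.~3, 2013.
\bibitem{qiao} M.~Qiao and G.~Valiant, ``A theory of selective prediction,'' in \emph{Proc. Conference on Learning Theory}, 2019.
\bibitem{riesz} F.~Riesz, ``Sur un th\'eor\`eme de maximum de MM.~Hardy et Littlewood,'' \emph{J. London Math. Soc.}, vol.~7, 1932.
\bibitem{feller} W.~Feller, \emph{An Introduction to Probability Theory and Its Applications}, vol.~II, 2nd ed. Wiley, 1971.
\bibitem{erickson} K.~B. Erickson, ``Strong renewal theorems with infinite mean,'' \emph{Trans. Amer. Math. Soc.}, vol.~151, 1970.
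\bibitem{babichenko} Y.~Babichenko, Y.~Peres, R.~Peretz, P.~Sousi, and P.~Winkler, ``Hunter, Cauchy rabbit, and optimal Kakeya sets,'' \emph{Trans. Amer. Math. Soc.}, vol.~366, 2014.
\end{thebibliography}

\end{document}
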